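# Quantum learning: classification without estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In classical binary classification, a hypothesis class can be learned exactly when the error probabilities of its members can be estimated uniformly. Estimating first and optimising afterwards loses at most a constant factor. For qubit states, Guţă and Kotłowski found that direct learning beats this plug-in strategy by a constant factor, and suggested that the gap would become significant in infinite dimensions.

We show that, in the distribution-free minimax setting, the classical equivalence fails for quantum data. The class of projections onto stabiliser states, on any number of qubits, can be learned from $n$ examples with excess risk $O(\log n/\sqrt n)$. The learner measures the training set and may output a measurement outside the class. When the number of qubits is unbounded, every learner whose outputs lie in a learnable class has worst-case excess risk at least $1/2$ for all $n$. This includes every plug-in rule that optimises over the class.

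In dimension $D$, for fixed $0<\epsilon<1/10$, the largest ratio between the sample sizes for plug-in learning to accuracy $5\epsilon$ and direct learning to accuracy $\epsilon$ has exact order $\log D$.

## 1. Introduction

Statistical learning theory asks how many labelled examples are needed to predict nearly as well as the best rule in a given class. Vapnik [1] advises attacking this problem directly, without solving a harder estimation problem on the way. For distribution-free binary classification, however, the Vapnik–Chervonenkis theorem shows that the detour is almost free. Learning a class, selecting a good member of it, and estimating the errors of all its members need the same number of examples up to constants [1, 2, 3].

For quantum data the advice has more force, because a measurement suited to one task may destroy the information needed for another. Guţă and Kotłowski [4] computed the optimal asymptotic excess risk for classifying two unknown qubit states. They showed that optimal state estimation, followed by the Helstrom measurement [5] of the estimates, is typically worse by a constant factor. They expected a significant difference in infinite-dimensional models.

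We determine how large the difference can be. As in [4], the learner measures the training set and outputs the classical description of a measurement. We replace local asymptotics by the distribution-free framework: the states are arbitrary, and the learner competes with the best measurement in a class.

Let $\mathcal S_q$ be the class of projections onto $q$-qubit stabiliser states, and let $\mathcal S_\infty$ be the union of these classes on the direct sum of their Hilbert spaces. There are three main results.

1. **Direct learning is dimension-free** (Theorem 4.5). If any output measurement is allowed, $\mathcal S_\infty$ can be learned with excess risk $O(\log n/\sqrt n)$. Up to the logarithm, this is the rate for a class with two elements.

2. **Optimising over a learnable class fails** (Theorem 5.4 and Corollary 5.5). If a learner's outputs lie in any learnable class, its worst-case excess risk against $\mathcal S_\infty$ is at least $1/2$, which a coin toss already achieves. In particular, the errors of the members of $\mathcal S_\infty$ cannot be estimated uniformly. Moreover, no class containing $\mathcal S_\infty$ can be learned by choosing one of its own members.

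3. **The price of estimation is one logarithm** (Theorems 5.6 and 5.7). In dimension $D$, any direct learner of accuracy $\epsilon$ yields a plug-in learner of accuracy $5\epsilon$ using $O(\epsilon^{-2}\log D)$ times as many examples. For fixed $\epsilon<1/10$, the factor $\log D$ is attained.

The mechanism is that a few copies of a stabiliser state reveal a few random elements of its stabiliser group. These are far too few to identify the state, but they define a test which separates it from any fixed orthogonal state with high probability. For the upper bound we must find such a test for arbitrary mixed states. For the lower bound we show that the posterior mean, after any measurement on few copies, is statistically indistinguishable from the maximally mixed state to someone who does not know the outcome.

*Related work.* Sentís et al. [6] found a factor of two between optimal learning and estimate-and-discriminate strategies for pure qubits; see [7] for a survey. Learning of measurement classes, with outputs inside the class, is studied in [8, 9, 10]. Rank-one projections have finite fat-shattering dimension at every scale, so Corollary 5.5 conflicts with the assertion in [9] that this condition suffices for such learning. We use no result from [9].

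Estimating the errors of a finite class is shadow tomography [11]. For $M$ hypotheses, selection needs $O(\epsilon^{-2}\log M)$ copies [12], and estimation has a dimension-free bound polylogarithmic in $M$ [13]. These bounds grow with $q$ for $\mathcal S_q$, since $\log|\mathcal S_q|$ has order $q^2$. Theorem 5.6 adapts the known reduction from shadow tomography to search through online learning [11, 14, 15].

Montanaro [16] learns stabiliser states by Bell sampling with $O(q)$ copies, and Holevo's bound shows that this order is necessary. Gross, Nezami and Walter [17] test for them with a constant number of copies. Verification by random stabilisers is standard [18]. The idea that optimality among neighbouring stabiliser states spreads out Bell samples is due to Grewal, Iyer, Kretschmer and Liang [19], and was extended to mixed states in [20]. Those works identify a whole stabiliser group, using at least linearly many copies. Lemma 4.1 adapts their idea to the difference of two states.

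Classically, outputs outside the class can be necessary when there are infinitely many labels [21] or the concepts are partial [22]. The latter setting gives the closest analogue of our second result. Here there are two labels, the hypotheses are projective measurements defined on every state, and the loss is the probability of error.

Section 2 formulates the three learning problems, and Section 3 collects facts about stabiliser states. Section 4 constructs the direct classifier. Section 5 treats plug-in classifiers and compares the two strategies.

## 2. Classical and quantum learning

### 2.1. Classical learning

Let $(X,Y)$ have an unknown distribution, with $Y\in\{0,1\}$, and let $\mathcal H$ be a class of binary functions. Given $n$ independent examples, one may try to:

- output any classifier nearly as good as the best in $\mathcal H$ (*direct* learning);
- do so with an output in $\mathcal H$ (*proper* learning);
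- estimate all differences between error probabilities of members of $\mathcal H$ (*estimation*).

If $\mathcal H$ has VC dimension $v\ge1$ and satisfies the usual measurability conditions, all three minimax risks have order $\min(1,\sqrt{v/n})$ [1, 2, 3]. The same therefore holds for a class of quantum projections that are diagonal in a common basis.

### 2.2. Quantum learning

A *source* on a separable Hilbert space consists of states $\rho,\sigma$ with prior probabilities $\pi_0,\pi_1$. A labelled example has state

$$\omega=\pi_0\rho\otimes|0\rangle\langle0|+\pi_1\sigma\otimes|1\rangle\langle1|.$$

We write

$$\Delta=\pi_0\rho-\pi_1\sigma,\qquad \tau=\pi_0\rho+\pi_1\sigma .$$

A classifier is an effect $0\le E\le\mathbf 1$, which represents the guess $0$. Its error probability is

$$P_e(E)=\pi_0-\operatorname{Tr}\Delta E .$$

We call $\operatorname{Tr}\Delta E$ the *gain* of $E$.

A *learner* is an arbitrary collective measurement on $\omega^{\otimes n}$ whose outcome specifies a classifier $\hat E$. An *estimator* outputs a source instead, with corresponding operator $\hat\Delta$. We write outcomes as discrete; in the general case sums become integrals. Effects on a subspace are extended by zero.

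### 2.3. Minimax formulation of optimality

For nonempty classes of effects $\mathcal H$ and $\mathcal G$, define

$$R_n(\mathcal H;\mathcal G)=\inf_{\hat E\in\mathcal G}\ \sup_\omega\Big[\mathbb E P_e(\hat E)-\inf_{E\in\mathcal H}P_e(E)\Big],$$

where the first infimum is over learners with $n$ examples and outputs in $\mathcal G$. The direct risk $R^{\rm dir}_n(\mathcal H)$ is obtained by allowing all effects as outputs. The proper risk is $R^{\rm prop}_n(\mathcal H)=R_n(\mathcal H;\mathcal H)$. A class is *learnable* if its direct risk tends to zero, and *properly learnable* if its proper risk does.

An estimate need only be good enough to compare hypotheses, so we set

$$\|X\|_{\mathcal H}=\sup_{E,F\in\mathcal H}\operatorname{Tr}X(E-F),\qquad R^{\rm est}_n(\mathcal H)=\inf_{\hat\Delta}\sup_\omega\mathbb E\|\Delta-\hat\Delta\|_{\mathcal H}.$$

A *plug-in rule* maximises $\operatorname{Tr}\hat\Delta E$ over $E\in\mathcal H$, up to arbitrarily small slack. When $\mathcal H$ contains all effects, this is the plug-in rule of [4]. Some restriction on the estimate or on the optimisation is needed for the term to have content, since every projection is the Helstrom projection of some source.

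A plug-in rule is proper, and its excess risk is at most $\mathbb E\|\Delta-\hat\Delta\|_{\mathcal H}$ plus the slack. Hence

$$0\le R^{\rm dir}_n(\mathcal H)\le R^{\rm prop}_n(\mathcal H)\le R^{\rm est}_n(\mathcal H).\tag{1}$$

All these risks are non-increasing in $n$. We write $N^{\rm dir}(\mathcal H,\epsilon)$, $N^{\rm prop}(\mathcal H,\epsilon)$ and $N^{\rm est}(\mathcal H,\epsilon)$ for the least $n\ge1$ at which the corresponding risk is at most $\epsilon$.

## 3. Stabiliser states

The facts in this section are standard; see [16, 17].

### 3.1. Pauli operators

Let $d=2^q$, $\mathcal X_q=(\mathbb C^2)^{\otimes q}$ and $V=\mathbb F_2^{2q}$. The Hermitian Pauli strings $W_u$, $u\in V$, satisfy

$$W_uW_w=(-1)^{[u,w]}W_wW_u,\qquad \operatorname{Tr}W_uW_w=d\,\delta_{uw},$$

where $[\cdot,\cdot]$ is the symplectic form. Also $W_uW_w$ equals $W_{u+w}$ up to a phase. A subspace $U\subseteq V$ is *isotropic* if $U\subseteq U^\perp$, and *Lagrangian* if $U=U^\perp$. A Lagrangian has $d$ elements.

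A *stabiliser state* $\phi$ is a joint unit eigenvector of the $W_u$ with $u$ in a Lagrangian $L$. Writing $s(u)=\pm1$ for the eigenvalues, its projection is

$$P_\phi=\frac1d\sum_{u\in L}s(u)W_u .$$

The class $\mathcal S_q$ consists of these projections, and $\mathcal S_\infty=\bigcup_{q\ge1}\mathcal S_q$ acts on $\bigoplus_{q\ge1}\mathcal X_q$.

The vectors $\phi_w=W_w\phi$, with one $w$ from each class of $V/L$, form an orthonormal basis. Up to phases they are all the stabiliser states with Lagrangian $L$. For $u\in L$ we have $W_u\phi_w=s(u)(-1)^{[u,w]}\phi_w$. Thus, for any subset $U\subseteq L$,

$$Q_U:=\prod_{u\in U}\frac{\mathbf 1+s(u)W_u}{2}=\sum_{w\in V/L,\ w\perp U}P_{\phi_w}.\tag{2}$$

If $w\notin L$ and $\zeta\in\{\pm1,\pm i\}$, then $(\phi+\zeta\phi_w)/\sqrt2$ is again a stabiliser state. Indeed, it is an eigenvector of $W_u$ for every $u\in L\cap w^\perp$. For real $\zeta$ it is also an eigenvector of $W_w$. For imaginary $\zeta$ it is an eigenvector of $W_{w+u}$, where $u\in L$ and $[u,w]=1$.

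### 3.2. Bell sampling

The Bell basis of $\mathcal X_q\otimes\mathcal X_q$ consists of

$$B_z=(W_z\otimes\mathbf 1)\,d^{-1/2}\sum_x|x\rangle\otimes|x\rangle,\qquad z\in V.$$

Define $\kappa(u)\in\mathbb F_2$ by $W_u^{T}=(-1)^{\kappa(u)}W_u$. Then

$$(W_u\otimes W_u)B_z=(-1)^{\kappa(u)+[u,z]}B_z .\tag{3}$$

The space fixed by all $W_u\otimes W_u$, $u\in L$, is therefore spanned by the $B_z$ with $z$ in

$$\Lambda=\{z:[u,z]=\kappa(u)\text{ for all }u\in L\}.$$

This space contains $\phi\otimes\phi$, so $\Lambda$ is nonempty and is a coset of $L$. For $u\in L$, the operator $W_u\otimes\mathbf 1$ preserves $\phi\otimes\phi$ and maps $B_z$ to $B_{z+u}$, both up to phases. Consequently

$$|\langle B_z|\phi\otimes\phi\rangle|=d^{-1/2}\,1_{z\in\Lambda}.\tag{4}$$

Each $w\notin L$ splits $\Lambda$ into two *halves*, according to the value of $[w,z]$. This partition depends only on the class of $w$ in $V/L$.

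**Example 3.1.** Suppose that $\rho=P_\phi$ and $\sigma\phi=0$. By (4), the sum of two Bell outcomes from copies of $\rho$ is a uniform element $u\in L$. A fifth copy gives $s(u)$. If $U$ consists of $k$ independent such elements, then (2) gives

$$\mathbb E Q_U=P_\phi+2^{-k}(\mathbf 1-P_\phi).$$

So $5k$ copies of $\rho$ give expected error at most $2^{-k}$, whatever $q$ is.

### 3.3. Random stabiliser states

Let $\phi$ be a uniformly random stabiliser state, so that $L$ is a uniform Lagrangian. Let $U$ be isotropic of dimension $j<q$. Given $U\subseteq L$, the quotient $L/U$ is a uniform Lagrangian in $U^\perp/U$. The symplectic group is transitive on nonzero vectors, so

$$\mathbb P(u\in L\mid U\subseteq L)=\frac1{2^{q-j}+1},\qquad u\in U^\perp\setminus U.\tag{5}$$

A fixed Lagrangian $L'$ has at most $4\cdot2^{k(q-k)}$ subspaces of dimension $k$. By (5), each lies in $L$ with probability at most $2^{-kq+k(k-1)/2}$. Hence

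$$\mathbb P(\dim(L\cap L')\ge k)\le4\cdot2^{-k^2/2}.\tag{6}$$

Finally, the law of $P_\phi$ is invariant under conjugation by Pauli strings. Together with (5), this gives

$$\mathbb E\big[\langle\phi|W_u|\phi\rangle\langle\phi|W_w|\phi\rangle\big]=\frac{\delta_{uw}}{d+1},\qquad u,w\ne0.\tag{7}$$

## 4. Direct classifier

In this section the source is arbitrary, and $\mathcal S$ is either one class $\mathcal S_q$ or $\mathcal S_\infty$. The ambient space may be any space containing the relevant blocks $\mathcal X_q$ as orthogonal subspaces.

Let $g=\sup_{E\in\mathcal S}\operatorname{Tr}\Delta E$. If $g>0$ the supremum is attained, because each $\mathcal S_q$ is finite and the weight of $\tau$ on $\mathcal X_q$ tends to zero as $q\to\infty$. In that case fix a maximiser $\phi\in\mathcal X_q$, with Lagrangian $L$ and coset $\Lambda$. These objects are used only in the analysis.

### 4.1. The Bell distribution at the optimum

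Take two examples and discard their labels. Measure the projections onto the Bell vectors of all the blocks, with one further outcome for the orthogonal complement. In the block of $\phi$, the outcome $z$ has probability

$$p(z)=\langle B_z|\tau\otimes\tau|B_z\rangle .$$

**Lemma 4.1.** *Suppose that $g>0$.*

*(i) For every $w\notin L$, each half of $\Lambda$ has $p$-probability at least $g^2/9$.*

*(ii) The set $\Lambda_0=\{z\in\Lambda:p(z)\le4/(g^2d)\}$ satisfies $p(\Lambda_0)\ge g^2/4$.*

*Proof.* (i) Take $\zeta\in\{1,i\}$, and consider the orthogonal stabiliser states

$$\alpha=\frac{\phi+\zeta\phi_w}{\sqrt2},\qquad\beta=\frac{\phi-\zeta\phi_w}{\sqrt2}.$$

Put $a=\langle\alpha|\tau|\alpha\rangle$ and $b=\langle\beta|\tau|\beta\rangle$. Since $\phi$ is optimal and $\Delta\le\tau$, we have $\langle\alpha|\Delta|\alpha\rangle\le\min(g,a)$ and $\langle\beta|\Delta|\beta\rangle\le\min(g,b)$. By Cauchy–Schwarz,

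$$|\langle\alpha|\Delta|\beta\rangle|\le\pi_0|\langle\alpha|\rho|\beta\rangle|+\pi_1|\langle\alpha|\sigma|\beta\rangle|\le\sqrt{ab}.$$

Expanding $\phi=(\alpha+\beta)/\sqrt2$ gives $2g\le g+\min(a,b)+2\sqrt{ab}$. Therefore $ab\ge g^2/9$.

Now consider the unit vector

$$\xi=\frac{\alpha\otimes\beta+\beta\otimes\alpha}{\sqrt2}=\frac{\phi\otimes\phi-\zeta^2\phi_w\otimes\phi_w}{\sqrt2}.$$

It is fixed by $W_u\otimes W_u$ for $u\in L$, and has eigenvalue $-\zeta^2$ for $W_w\otimes W_w$. By (3), it lies in the span of the Bell vectors of one half of $\Lambda$. The probability of that half is thus at least

$$\langle\xi|\tau\otimes\tau|\xi\rangle=ab+|\langle\alpha|\tau|\beta\rangle|^2\ge g^2/9 .$$

The two values of $\zeta$ give the two halves.

(ii) By (4) and the triangle inequality,

$$g\le\langle\phi|\tau|\phi\rangle=\|(\tau\otimes\tau)^{1/2}\,\phi\otimes\phi\|\le\sum_{z\in\Lambda}\sqrt{p(z)/d}.$$

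For $z\notin\Lambda_0$ the summand is at most $g\,p(z)/2$, so these terms contribute at most $g/2$. The other terms contribute at most $\sqrt{p(\Lambda_0)}$, by Cauchy–Schwarz. ∎

Let $\mu$ be $p$ conditioned on $\Lambda_0$. Call a nonzero $w\in V/L$ *biased* if one of its halves has $\mu$-probability greater than $3/4$. The next statement is a case of Chang's lemma, with the entropy proof of [23].

**Lemma 4.2.** *If $g>0$, the biased elements span a subspace $\mathcal B\subseteq V/L$ of dimension at most $24\log_2(2/g)$.*

*Proof.* Lemma 4.1(ii) gives $\mu(z)\le16/(g^4d)$. So the entropy of $\mu$, in bits, is at least $\log_2(g^4d/16)$.

Let $w_1,\dots,w_r$ be biased and linearly independent in $V/L$. Each bit $[w_i,z]$ has entropy less than $5/6$. Fixing all $r$ bits leaves $d\,2^{-r}$ points of $\Lambda$. Thus the entropy of $\mu$ is at most $\log_2d-r/6$. Comparing the two bounds proves the claim. ∎

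### 4.2. A short list of classifiers

Let $m\ge2$ and $k=\lceil20\ln m\rceil$. Perform the above measurement on $m$ pairs of examples, and denote the outcomes by $z_1,\dots,z_m$. Let $\mathcal L$ consist of $0$ and all projections

$$\prod_{j=1}^k\frac{\mathbf 1+s_jW_{z_{a_j}+z_{b_j}}}{2},\qquad s_j=\pm1,\quad 1\le a_j,b_j\le m,$$

in which the outcomes used belong to a single block and the factors commute. The product acts on that block. Repeated factors are allowed, so shorter products are included. The learner can construct this list, and

$$|\mathcal L|\le1+(2m^2)^k.\tag{8}$$

**Lemma 4.3.** *For every source,*

$$\mathbb E\max_{E\in\mathcal L}\operatorname{Tr}\Delta E\ge g-5\sqrt{\ln m/m}.$$

*Proof.* Since $0\in\mathcal L$, we may assume that $g\ge\sqrt{24\ln m/m}$. Then $2/g\le\sqrt m$, and Lemma 4.2 gives $\dim\mathcal B\le18\ln m$.

Put $\ell=\lceil2\ln m\rceil$, and let $A$ be the event that at least $\ell$ outcomes fall in $\Lambda_0$. The expected number of such outcomes is at least $6\ln m$, by Lemma 4.1(ii). The Chernoff bound gives $\mathbb P(A^c)\le m^{-3/4}$.

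On $A$, form a set $U\subseteq L$ from two kinds of elements.

- Add the first outcome in $\Lambda_0$ to each of the next $\ell-1$ outcomes in $\Lambda_0$, and include these sums.
- Each sum $u$ of two outcomes in $\Lambda$ defines a linear functional $w\mapsto[u,w]$ on $\mathcal B$. Include at most $\dim\mathcal B$ such sums whose functionals span all the functionals obtained in this way.

Then $1\le|U|\le k$, so $Q_U\in\mathcal L$.

Fix a nonzero $w\in V/L$, and suppose first that it is not biased. If $w\perp U$, the first $\ell$ outcomes in $\Lambda_0$ lie in the same half. Given $A$, these outcomes are independent with law $\mu$. Hence

$$\mathbb P(A,\ w\perp U)\le2(3/4)^\ell\le2m^{-1/2}.$$

Suppose next that $w$ is biased. Then $w\in\mathcal B$, so $w\perp U$ implies that $w$ is orthogonal to every sum of two outcomes in $\Lambda$. One half of $\Lambda$ therefore contains no outcome. By Lemma 4.1(i),

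$$\mathbb P(A,\ w\perp U)\le2e^{-mg^2/9}\le2m^{-1/2}.$$

By (2) and $\Delta\ge-\tau$,

$$\operatorname{Tr}\Delta Q_U\ge g-\sum_{0\ne w\in V/L}1_{w\perp U}\,\langle\phi_w|\tau|\phi_w\rangle .$$

The weights $\langle\phi_w|\tau|\phi_w\rangle$ are deterministic and sum to at most one. Using $Q_U$ on $A$ and $0$ on $A^c$ thus loses at most $2m^{-1/2}+m^{-3/4}$ in expectation. This is less than $5\sqrt{\ln m/m}$. ∎

The last step averages over the $d-1$ unwanted basis vectors with the weights given by the source. Excluding all of them would take $q$ generators.

### 4.3. Selecting from the list

The following lemma is due to Chen, O'Donnell, Pelecanos and Wright [12, Theorem A.2], who obtain a better constant. We include a short information-theoretic proof.

It uses the theorem of Fawzi and Renner [24]: for every finite-dimensional state $\Omega_{ABC}$ there is a channel $\mathcal R$ from $B$ to $BC$ such that

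$$\big\|\sqrt{\Omega_{ABC}}\sqrt{\mathcal R(\Omega_{AB})}\big\|_1\ge e^{-I(A:C|B)/2},$$

with information measured in nats. By the Fuchs–van de Graaf inequality, the expectations of any effect in these two states differ by at most $\sqrt{I(A:C|B)}$.

**Lemma 4.4.** *Given effects $F_1,\dots,F_M$ on a finite-dimensional space, there is a measurement on $m$ copies, with outcome $\hat\jmath$, such that for every state $\omega$,*

$$\max_j\operatorname{Tr}\omega F_j-\mathbb E\operatorname{Tr}\omega F_{\hat\jmath}\le\sqrt{\ln M/m}.$$

*Proof.* The $M$-outcome measurements form a compact convex set, on which the left side is affine and continuous. By the minimax theorem, it suffices to achieve the bound on average for each finitely supported prior on $\omega$.

Let $J=J(\omega)$ be a maximising index, and consider the state $\Omega=\mathbb E[|J\rangle\langle J|\otimes\omega^{\otimes m}]$ on $JX_1\cdots X_m$. Since $J$ is classical, $I(J:X_1\cdots X_m)\le\ln M$. By the chain rule, some $0\le t<m$ satisfies

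$$I(X_{t+1}:J\mid X_1\cdots X_t)\le\ln M/m .$$

Apply the corresponding recovery channel to the first $t$ copies, and measure the new register $J$ to obtain $\hat\jmath$. Consider the effect $\sum_j|j\rangle\langle j|\otimes F_j$ on $JX_{t+1}$. Its expectation is $\mathbb E\max_j\operatorname{Tr}\omega F_j$ in $\Omega$, and $\mathbb E\operatorname{Tr}\omega F_{\hat\jmath}$ in the recovered state. ∎

**Theorem 4.5.** *There is an absolute constant $C$ such that, for all $n\ge2$ and all $q\in\{1,2,\dots,\infty\}$,*

$$R^{\rm dir}_n(\mathcal S_q)\le C\,\frac{\ln n}{\sqrt n}.$$

*For $n\ge6$ and $m=\lfloor n/3\rfloor$, the bound is achieved as follows:*

1. *measure $m$ pairs of examples in the Bell basis, ignoring the labels;*
2. *form the list $\mathcal L$;*
3. *select from $\mathcal L$ by Lemma 4.4, using $m$ fresh examples.*

*Proof.* Condition on $\mathcal L$, and apply Lemma 4.4 to the effects

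$$E\otimes|0\rangle\langle0|+(\mathbf 1-E)\otimes|1\rangle\langle1|,\qquad E\in\mathcal L,$$

whose expectations are $1-P_e(E)$. The list involves only finitely many blocks, so we may first collapse their orthogonal complement to one extra dimension.

By Lemma 4.3 and (8), the excess risk is at most

$$5\sqrt{\frac{\ln m}{m}}+\sqrt{\frac{\ln(1+(2m^2)^k)}{m}}=O\Big(\frac{\ln n}{\sqrt n}\Big).$$

The cases $n<6$ are covered by enlarging $C$. ∎

The rate is optimal up to the logarithm. For the sources $\rho=\sigma=P_\phi$ with $\pi_0=1/2\pm\delta$, the learner must decide the sign of a coin's bias. The classical two-point argument then gives a lower bound of order $n^{-1/2}$.

## 5. Plug-in classifiers

### 5.1. The posterior state

Throughout this subsection $1\le n\le q/16$. Let $\phi$ be a uniformly random $q$-qubit stabiliser state, and let $y$ be the outcome of any measurement on $n$ copies of it. Define

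$$\rho_y=\mathbb E[P_\phi\mid y],\qquad f_y(u)=\mathbb P(u\in L\mid y),\qquad K_y=\sum_{u\in V}f_y(u)^2 .$$

The Pauli coefficients $r_y(u)=\operatorname{Tr}\rho_yW_u$ satisfy $r_y(0)=1$ and $|r_y(u)|\le f_y(u)$.

**Lemma 5.1.** *We have $\mathbb EK_y\le2\sqrt d$. Consequently, for any unit vectors $\psi_y$,*

$$\mathbb E|\langle\psi_y|\phi\rangle|^2\le\sqrt2\,d^{-1/4}.\tag{9}$$

*Proof.* Given $y$, draw $L'$ from the posterior law of $L$, independently of $\phi$. Then $\mathbb EK_y=\mathbb E|L\cap L'|$.

The variable $L'$ is itself the outcome of a measurement $\{M_{L'}\}$ on $n$ copies. We have $\operatorname{Tr}M_{L'}P_\phi^{\otimes n}\le\operatorname{Tr}M_{L'}$ and $\sum_{L'}\operatorname{Tr}M_{L'}=d^n$. So (6) gives

$$\mathbb P(\dim(L\cap L')>q/2)\le4d^n2^{-q^2/8}.$$

Since $n+1\le q/8$,

$$\mathbb EK_y\le\sqrt d+4d^{n+1}2^{-q^2/8}\le\sqrt d+4\le2\sqrt d .$$

Finally, $\langle\psi_y|\rho_y|\psi_y\rangle^2\le\operatorname{Tr}\rho_y^2\le K_y/d$, and Jensen's inequality gives (9). ∎

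To treat outputs of arbitrary rank we need moments of order proportional to $q$. For $U\subseteq V$, write $f(U)=\sum_{u\in U}f(u)$.

**Lemma 5.2.** *Let $f$ be a convex combination of indicator functions of Lagrangians, and put $K=\sum_uf(u)^2$. If the integer $r\ge0$ satisfies $4^rK\le d$, then for a uniform Lagrangian $L$,*

$$\mathbb Ef(L)^r\le3^r .$$

*Proof.* Let $U$ be isotropic of dimension $j$, and let $L'$ be Lagrangian. The set $L'\cap(U+u)$ is empty or a coset of $L'\cap U$. Also $(L'\cap U^\perp)^\perp=L'+U$, which gives $|L'\cap U^\perp|=2^{q-j}|L'\cap U|$. Averaging over $L'$, we obtain

$$f(U)\ge1,\qquad f(U+u)\le f(U),\qquad f(U^\perp)=2^{q-j}f(U).\tag{10}$$

By Cauchy–Schwarz,

$$\sum_{u\in V}f(u)f(U+u)=\sum_{w\in U}\sum_{u\in V}f(u)f(u+w)\le2^jK.\tag{11}$$

Put $M_t(U)=\mathbb E[f(L)^t\mid U\subseteq L]$. We prove by induction on $t$ that

$$M_t(U)\le(3f(U))^t\qquad\text{whenever }\dim U+t\le r .$$

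The case $t=0$ is trivial. Since $K\ge1$ we have $r\le q/2$, so (5) applies. Expanding one factor of $f(L)$ gives

$$M_t(U)\le f(U)M_{t-1}(U)+2^{j-q}\sum_{u\in U^\perp\setminus U}f(u)\,M_{t-1}(U+\langle u\rangle).$$

Write $f(U+\langle u\rangle)=f(U)(1+x_u)$, where $x_u=f(U+u)/f(U)$ lies in $[0,1]$ by (10). By convexity, $(1+x_u)^{t-1}\le1+2^{t-1}x_u$. The induction hypothesis, (10) and (11) now yield

$$M_t(U)\le(3f(U))^{t-1}\Big[2f(U)+\frac{2^{2j+t-1}K}{d\,f(U)}\Big].$$

Since $2j+t-1\le2r$ and $f(U)\ge1$, the bracket is at most $3f(U)$. This completes the induction. Take $U=\{0\}$ and $t=r$, noting that $f(0)=1$. ∎

**Proposition 5.3.** *For $1\le n\le q/16$ and every measurement on $n$ copies of a uniformly random stabiliser state,*

$$\big\|\mathbb E\,\rho_y^{\otimes(n+1)}-(\mathbf 1/d)^{\otimes(n+1)}\big\|_1\le3\cdot2^{-q/16}.$$

*Proof.* Let $\chi_y$ be the indicator of $K_y\le d^{3/4}$, and put

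$$X=\mathbb E\big[\chi_y\big(\rho_y^{\otimes(n+1)}-(\mathbf 1/d)^{\otimes(n+1)}\big)\big].$$

By Lemma 5.1 and Markov's inequality, the norm to be bounded is at most $\|X\|_1+4d^{-1/4}$.

Let $(\phi',L',y')$ be an independent copy of $(\phi,L,y)$, and set

$$Z=d\operatorname{Tr}\rho_y\rho_{y'}=\sum_ur_y(u)r_{y'}(u)\ge0 .$$

Comparing the trace norm with the Hilbert–Schmidt norm gives

$$\|X\|_1^2\le d^{n+1}\operatorname{Tr}X^2=\mathbb E\big[\chi_y\chi_{y'}(Z^{n+1}-1)\big]\le\sum_{i=0}^n\mathbb E\big[\chi_y|Z-1|Z^i\big].\tag{12}$$

First, $Z-1$ is the conditional expectation of $\sum_{u\ne0}r_y(u)\langle\phi'|W_u|\phi'\rangle$ given $(y,y')$. By Jensen's inequality, (7) and Lemma 5.1,

$$\mathbb E(Z-1)^2\le\mathbb EK_y/d\le2d^{-1/2}.$$

Second, $Z\le\sum_uf_y(u)f_{y'}(u)=\mathbb E[f_y(L')\mid y,y']$. If $\chi_y=1$ and $i\le n$, then $4^{2i}K_y\le d$. Since $L'$ is uniform and independent of $y$, Jensen's inequality and Lemma 5.2 give

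$$\mathbb E[\chi_yZ^{2i}]\le3^{2i}.$$

Applying Cauchy–Schwarz to each term of (12), we obtain

$$\|X\|_1^2\le\sqrt2\,d^{-1/4}\sum_{i=0}^n3^i\le3^{n+1}d^{-1/4}\le3\cdot2^{-q/8}.$$

Finally, $4d^{-1/4}\le\frac12\,2^{-q/16}$ because $q\ge16$. ∎

### 5.2. Learners with outputs in a learnable class

A successful learner must output a classifier that separates $\rho_y$ from the maximally mixed state. Proposition 5.3 shows that the class of these outputs is hard to learn.

**Theorem 5.4.** *Let $1\le n\le q/16$, and let $\mathcal G$ be any nonempty class of effects on a space containing $\mathcal X_q$. Then*

$$R_n(\mathcal S_q;\mathcal G)+R^{\rm dir}_n(\mathcal G)\ge\frac12-2^{1-q/16}.\tag{13}$$

*In particular, every $\mathcal G\supseteq\mathcal S_q$ satisfies $R^{\rm prop}_n(\mathcal G)\ge\frac14-2^{-q/16}$.*

*Proof.* For a state $\rho$ on $\mathcal X_q$, let $\omega[\rho]$ be the source with equal priors and $\sigma=\mathbf 1/d$ on $\mathcal X_q$. A training set of size $n$ from $\omega[\rho]$ can be prepared from $\rho^{\otimes n}$.

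Run any learner with outputs in $\mathcal G$ on $\omega[P_\phi]$, with $\phi$ uniform. This is a measurement on $n$ copies of $\phi$. Denote its outcome by $y$ and its output by $E_y\in\mathcal G$. Its mean gain is

$$\gamma=\tfrac12\,\mathbb E\operatorname{Tr}(P_\phi-\mathbf 1/d)E_y=\tfrac12\,\mathbb E\operatorname{Tr}(\rho_y-\mathbf 1/d)E_y .$$

The gain of $P_\phi\in\mathcal S_q$ is $\frac12(1-1/d)$. So this learner has worst-case excess risk at least $\frac12(1-1/d)-\gamma$ against $\mathcal S_q$.

Now run a second, arbitrary learner on the random source $\omega[\rho_y]$, without revealing $y$. The class $\mathcal G$ contains $E_y$, so its optimal gain has mean at least $\gamma$.

Let $\{M_E\}$ be the second learner's measurement, regarded as acting on $\rho_y^{\otimes n}$. Then $F=\sum_EM_E\otimes E$ is an effect, and the mean gain of this learner is

$$\tfrac12\operatorname{Tr}F\big(\mathbb E\rho_y^{\otimes(n+1)}-\mathbb E\rho_y^{\otimes n}\otimes\mathbf 1/d\big).$$

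Put $\delta=3\cdot2^{-q/16}$. By Proposition 5.3 and a partial trace, both states in the bracket are within $\delta$ of the maximally mixed state in trace norm. The mean gain is therefore at most $\delta/2$. So the second learner has worst-case excess risk at least $\gamma-\delta/2$ against $\mathcal G$.

The two worst-case risks sum to at least $\frac12-\frac1{2d}-\frac\delta2$. Taking infima over both learners proves (13). If $\mathcal G\supseteq\mathcal S_q$, both terms on the left of (13) are at most $R^{\rm prop}_n(\mathcal G)$. ∎

**Corollary 5.5.** *The class $\mathcal S_\infty$ is learnable, but the following hold for every $n\ge1$.*

*(i) $R_n(\mathcal S_\infty;\mathcal G)\ge1/2$ for every learnable class $\mathcal G$.*

*(ii) $R^{\rm est}_n(\mathcal S_\infty)\ge R^{\rm prop}_n(\mathcal S_\infty)\ge1/2$.*

*(iii) $R^{\rm prop}_n(\mathcal G)\ge1/4$ for every $\mathcal G\supseteq\mathcal S_\infty$.*

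*Proof.* Learnability is Theorem 4.5. For $N\ge n$ and $q\ge16N$, monotonicity and (13) give

$$R_n(\mathcal S_\infty;\mathcal G)\ge R_N(\mathcal S_q;\mathcal G)\ge\tfrac12-2^{1-q/16}-R^{\rm dir}_N(\mathcal G).$$

Let $q\to\infty$ and then $N\to\infty$ to obtain (i). For (ii), take $\mathcal G=\mathcal S_\infty$ and use (1). For (iii), let $q\to\infty$ in the last assertion of Theorem 5.4. ∎

Part (i) holds separately for each $n$. It therefore also excludes optimising over a learnable class that grows with the sample size.

### 5.3. The price of estimation in finite dimension

A direct learner can be used to detect errors in a provisional estimate. Correcting them by matrix multiplicative weights, as in [14, 15], gives a converse to the separation.

**Theorem 5.6.** *For every nonempty class $\mathcal H$ of effects on $\mathbb C^D$ and all integers $n,T\ge1$,*

$$R^{\rm est}_{2nT}(\mathcal H)\le4R^{\rm dir}_n(\mathcal H)+\sqrt{2\ln(2D)/T}.$$

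*Consequently, for every $\epsilon>0$,*

$$N^{\rm prop}(\mathcal H,5\epsilon)\le N^{\rm est}(\mathcal H,5\epsilon)\le2\big\lceil2\epsilon^{-2}\ln(2D)\big\rceil\,N^{\rm dir}(\mathcal H,\epsilon).\tag{14}$$

*Proof.* Fix a learner with $n$ examples and worst-case excess risk at most $R$. We construct sources $\omega_t$, with operators $\Delta_t$, starting from $\omega_1=\mathbf 1/(2D)$.

In round $t$, mix the unknown source equally with the label-flipped version of $\omega_t$. The resulting source has operator $(\Delta-\Delta_t)/2$, and each of its examples costs at most one example of $\omega$. Run the learner on this source to obtain $E_t$. Run it again on fresh examples, with all labels flipped, to obtain $F_t$. Put

$$G_t=(E_t-F_t)\otimes(|0\rangle\langle0|-|1\rangle\langle1|),$$

so that $\|G_t\|\le1$. Adding the two guarantees, conditionally on earlier rounds, gives

$$\mathbb E\operatorname{Tr}(\omega-\omega_t)G_t\ge\mathbb E\|\Delta-\Delta_t\|_{\mathcal H}-4R.\tag{15}$$

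Set $\omega_{t+1}\propto\exp(\ln\omega_t+\eta G_t)$, where $\eta=\sqrt{2\ln(2D)/T}$. This state is diagonal in the label, so it is a source. The Golden–Thompson inequality and Hoeffding's lemma give

$$\ln\operatorname{Tr}\exp(\ln\omega_t+\eta G_t)\le\ln\operatorname{Tr}\omega_te^{\eta G_t}\le\eta\operatorname{Tr}\omega_tG_t+\eta^2/2 .$$

The relative entropy therefore satisfies

$$S(\omega\|\omega_{t+1})-S(\omega\|\omega_t)\le-\eta\operatorname{Tr}(\omega-\omega_t)G_t+\eta^2/2 .$$

It is nonnegative and starts at most at $\ln(2D)$. Summing over $t$ gives

$$\frac1T\sum_{t=1}^T\operatorname{Tr}(\omega-\omega_t)G_t\le\sqrt{2\ln(2D)/T}.$$

Output $T^{-1}\sum_{t=1}^T\omega_t$. The result follows from (15) and the convexity of $\|\cdot\|_{\mathcal H}$, on letting $R$ decrease to $R^{\rm dir}_n(\mathcal H)$. ∎

To show that the logarithm is a multiplicative cost, let $\mathcal S_{q,v}$ consist of the projections $P_{\phi_1}\oplus\dots\oplus P_{\phi_v}$, where each $\phi_i$ is a $q$-qubit stabiliser state. We write $\asymp$ for equality up to positive factors depending only on $\epsilon$.

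**Theorem 5.7.** *Fix $0<\epsilon<1/10$. For all $q$ sufficiently large in terms of $\epsilon$, and all $1\le v\le2^q$, with $D=v2^q$,*

$$N^{\rm dir}(\mathcal S_{q,v},\epsilon)\asymp v,\qquad N^{\rm prop}(\mathcal S_{q,v},\epsilon)\asymp N^{\rm est}(\mathcal S_{q,v},\epsilon)\asymp v\log D .$$

*Moreover, for every $D\ge2$, with suprema over all nonempty classes on $\mathbb C^D$,*

$$\sup_{\mathcal H}\frac{N^{\rm prop}(\mathcal H,5\epsilon)}{N^{\rm dir}(\mathcal H,\epsilon)}\asymp\sup_{\mathcal H}\frac{N^{\rm est}(\mathcal H,5\epsilon)}{N^{\rm dir}(\mathcal H,\epsilon)}\asymp\log D .$$

*Proof.* For direct learning, measure the block index of each example and run the learner of Theorem 4.5 within each block. All classifiers involved are block diagonal, so their gains depend only on the diagonal blocks of the source.

With $k$ examples, the excess risk within a block is at most one. It is at most $\epsilon/2$ once $k\ge k_\epsilon$, for an integer $k_\epsilon$ depending only on $\epsilon$. Hence it is always at most $\epsilon/2+k_\epsilon/(k+1)$.

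A block of probability $p_i>0$ receives a binomial number $n_i$ of examples, and $\mathbb E[p_i/(n_i+1)]\le1/(n+1)$. The total excess risk is thus at most $\epsilon/2+vk_\epsilon/(n+1)$. Therefore

$$N^{\rm dir}(\mathcal S_{q,v},\epsilon)\le C_\epsilon v.\tag{16}$$

For proper learning, take $q\ge16$, equal priors, $\sigma=\mathbf 1/D$ and $\rho=v^{-1}\bigoplus_iP_{\phi_i}$, with independent uniform $\phi_i$. An output $\bigoplus_iP_{\psi_i}$ has excess error

$$\frac1{2v}\sum_{i=1}^v\big(1-|\langle\psi_i|\phi_i\rangle|^2\big).$$

The labels and block indices are classical and independent of the $\phi_i$. The number of copies of $\phi_i$ in the training set has mean $n/(2v)$. It exceeds $q/16$ with probability at most $8n/(vq)$.

Outside that event, apply (9) conditionally on the labels, the block indices and all $\phi_j$ with $j\ne i$. This gives

$$R^{\rm prop}_n(\mathcal S_{q,v})\ge\frac12-\frac{4n}{vq}-2^{-q/4}.$$

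Since $5\epsilon<1/2$, for large $q$ we obtain

$$N^{\rm prop}(\mathcal S_{q,v},5\epsilon)\ge c_\epsilon\,vq.\tag{17}$$

Now $q\le\log_2D\le2q$. The lower bounds on $N^{\rm prop}$ and $N^{\rm est}$ follow from (17) and (1). Their upper bounds follow from (14) and (16) at accuracy $\epsilon/5$. The lower bound on $N^{\rm dir}$ follows from (14) and (17).

For the last assertion, the upper bounds are (14). For the lower bounds, embed $\mathcal S_q$ in $\mathbb C^D$ with $q=\lfloor\log_2D\rfloor$, and use Theorem 4.5 and (17) with $v=1$. For bounded $D$, a class with one element has ratio one. ∎

## 6. Conclusions

With quantum data, a binary hypothesis class can be learnable at nearly the parametric rate although the errors of its members cannot be estimated uniformly and no class containing it is properly learnable. In finite dimension and at fixed accuracy, the largest advantage of direct learning is a factor proportional to the number of qubits. This confirms the expectation of [4] in the distribution-free setting.

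The separation concerns the worst case over sources at a given sample size. It makes no claim about local asymptotics at a fixed source, or about computational efficiency.

We have not determined whether the logarithm in Theorem 4.5 is necessary, or the sharp joint dependence on $D$ and $\epsilon$ in (14). Our examples separate the direct risk in (1) from the other two. We leave open whether a class of measurements can be properly learnable while its estimation risk stays bounded away from zero.
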